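# The Exact Convergence Exponent of Projected Policy Gradient with Biased and Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When policy gradients are computed in a learned model, model error becomes bias and rollout sampling becomes variance. A guarantee for the policy then rests on a theorem that converts these two errors into an optimality gap. Zhang, Wang and Zhao [16, Theorem 1] state such a theorem for projected gradient ascent in finite MDPs. With step size $\eta$, average bias $\bar b$, average mean squared error $\bar w$ and distribution mismatch coefficient $C$, their bound after $T$ steps has order

$$C\Big(\frac1{\eta T}+\frac{\bar b}{\eta}+\bar w\Big)^{1/2}.$$

They combine it with online learning of value equivalent models, aiming at $\bar b=O(T^{-1/2})$ and a $T^{-1/2}$ rate. However, the bound does not vanish under constant variance. Even without noise, it gives only $T^{-1/4}$ for this bias.

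In this work, we find the correct dependence on the step size, bias and variance. Assuming only bounded mismatch along the policy path, we show that the same algorithm has gap

$$\tilde O\Big(\frac1{\eta T}+\bar b+(\eta\bar w)^{4/5}\Big),$$

and that each term is necessary up to logarithms. For unbiased gradients with bounded variance, the worst-case rate is therefore $\tilde\Theta(T^{-4/9})$. The rate $\tilde O(T^{-1/2})$ holds if the constant may also depend on the smallest positive occupancy of the optimal policy. Both upper bounds survive a cumulative bias of order $\sqrt T$.

Our constant is uniform over transitions, rewards and initial distributions with mismatch at most $C$, but it is exponential in the number of state-action pairs. We leave open whether it can be made polynomial. We do not address the natural gradient result of [16].

With exact gradients, projected policy gradient was analyzed in [2] and is known to converge at rate $1/T$ [13, 15]. With bounded variance, the best previous rate we know for this algorithm is $\tilde O(T^{-1/3})$, with polynomial constants. It is obtained from gradient domination [7] or from hidden convexity [8], which requires all states to be visited. Biased gradients are treated under hidden convexity in [14] and for learned models in [1]. Sample complexity $\tilde O(\epsilon^{-2})$ is known for other algorithms that use more than a bounded-variance gradient, such as policy mirror descent [12] and variance reduction [3].

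Our proof builds on the Moreau envelope method of [6], used for policy gradient in [5]. We give the faces of the policy polytope separate scales, an idea related to the stratified analyses of [4, 11]. The new ingredients are an approximate convexity inequality near each face, a correction that forces progress off the faces, and the matching lower bound.

## 2 Policy Gradient Convergence Rates

### 2.1 Finite MDPs

Consider a finite MDP with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\zeta$. Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$ and $J(\pi)=\mathbb E_{s\sim\zeta}V^\pi(s)$, and fix a maximizer $\pi^*$ of $J$. Write $d^\pi_\zeta$ for the normalized discounted state occupancy, so that $\nabla J(\pi)_{s,a}=d^\pi_\zeta(s)Q^\pi(s,a)/(1-\gamma)$. Unmarked norms are Euclidean, and inequalities between arrays are entrywise.

From an arbitrary $\pi_1\in\Pi$, the algorithm performs

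$$\pi_{t+1}=\operatorname{Proj}_\Pi(\pi_t+\eta g_t),$$

where $g_t$ is a square-integrable gradient estimate. Let $\mathbb E_t$ condition on the history before $g_t$ is drawn. Define the bias, the variance and their averages by

$$b_t=\|\mathbb E_tg_t-\nabla J(\pi_t)\|,\qquad v_t=\mathbb E_t\|g_t-\mathbb E_tg_t\|^2,$$

$$\bar b=\frac1T\sum_{t=1}^T\mathbb Eb_t,\qquad \bar w=\frac1T\sum_{t=1}^T\mathbb E[b_t^2+v_t].$$

**Assumption 1.** *Almost surely, $d^{\pi^*}_\zeta\le C\,d^{\pi_t}_\zeta$ for all $t\le T$.*

This bounds the coefficient that appears in [16, Theorem 1]. It holds with $C=\|d^{\pi^*}_\zeta/\zeta\|_\infty/(1-\gamma)$ whenever this quantity is finite. It asks nothing of states that $\pi^*$ does not visit.

Let $p_*$ be the smallest positive entry of $d_\zeta^{\pi^*}$, and put

$$n=|\mathcal S||\mathcal A|,\qquad M=\frac{100\,Cn}{1-\gamma},\qquad L=\frac{2|\mathcal A|}{(1-\gamma)^3}.$$

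Our main tool is a potential whose decrease along the gradient is linear in the optimality gap, while its curvature is only of order $\epsilon^{-1/4}$ at accuracy $\epsilon$.

**Lemma 1.** *Let $\epsilon\in(0,1]$, $\delta=\max\{\epsilon^{1/4},\sqrt{p_*}\}$ and $\bar K=M^{21n}\log(M/\epsilon)$. There is a continuous $\Phi:\Pi\to\mathbb R$ with $\max\Phi-\min\Phi\le\bar K$ and the following property. For every $x\in\Pi$ with $d_\zeta^{\pi^*}\le Cd_\zeta^x$, there are $z\in\Pi$ and $\rho\in(0,4\bar K/\delta]$ such that $\rho\|x-z\|\le4\bar K$ and*

$$\Phi(x')\le\Phi(x)+\frac\rho2\big(\|x'-z\|^2-\|x-z\|^2\big)\quad\text{for all }x'\in\Pi,\tag{1}$$

$$\rho\,\langle\nabla J(x),z-x\rangle\ge\frac{J(\pi^*)-J(x)-25\epsilon}{6M^4}.\tag{2}$$

*Proof.* See Section 4.1. □

**Theorem 1.** *Under Assumption 1, for $T\ge2$ and $0<\eta\le1/L$,*

$$\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}\mathbb E\big[J(\pi^*)-J(\pi_t)\big]\le M^{60n}\log(eT)\left(\frac1{\eta T}+\bar b+\min\Big\{(\eta\bar w)^{4/5},\ \frac{\eta\bar w}{\sqrt{p_*}}\Big\}\right).\tag{3}$$

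*Proof.* See Section 4.2. □

The same bound follows for the expected gap of the best iterate. For unbiased estimates with bounded variance, $\eta=T^{-5/9}/L$ gives the rate $O(T^{-4/9}\log T)$.

### 2.2 Lower Bound

The exponents in (3) are attained in a four-state MDP. The lower bound also covers decreasing step sizes.

**Theorem 2.** *Let $T\ge1$, $v>0$ and $0<u\le2^{-12}$, with $u^3\log(eT)\le2^{-10}$. Put $\eta_0=2^{14}u^5\log(eT)/v$. There are an MDP and an initial policy, depending only on $u$, with the following properties. The MDP has four states, two actions, $\gamma=1/2$ and $p_*=u^2/2$, and every policy satisfies $d_\zeta^{\pi^*}\le3d_\zeta^\pi$.*

*(a) Let $1\ge\eta_1\ge\dots\ge\eta_T>0$ be deterministic step sizes with $\sum_{t:\eta_t<\eta_0}\eta_t\le u^{-4}/2$. There is an estimator with $b_t=0$ and $v_t\le v$ for which, with probability at least $1/2$,*

$$\min_{t\le T}\big(J(\pi^*)-J(\pi_t)\big)\ge u^4/2.$$

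*(b) There is an estimator with $v_t=0$ and $b_t\le u^4$ for which every iterate has gap $u^4$.*

*Proof.* See Section 4.3. □

Take $v=1$ and $u=2^{-12}(T\log(eT))^{-1/9}$. Then $T\eta_0\le u^{-4}/2$, so (a) applies to every nonincreasing schedule bounded by 1. The resulting gap is $\Omega((T\log(eT))^{-4/9})$.

For a constant step size, the theorem allows $u^4$ to be any of $1/(\eta T)$, a prescribed bias level, or $(\eta v)^{4/5}$, up to constants and logarithms, when these are at most 1. In the last case $\eta v/\sqrt{p_*}$ also has order $u^4$ up to logarithms. Thus each term of (3) is needed, and both entries of the minimum are attained.

## 3 Value Equivalent Model Learning

We now apply Theorem 1 to models learned along the policy path. At step $t$, suppose we have a model with rewards in $[0,1]$ and a critic $\hat V_t$ with values in $[0,1/(1-\gamma)]$. Both may depend on the history and may be reused for several updates.

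Let $(\mathcal T^H_\pi V)(s,a)$ be the expected discounted $H$-step return with terminal value $V$, when the first action is $a$ and later actions follow $\pi$. Let $\hat{\mathcal T}^H_\pi$ be its counterpart in the current model. We use an action-wise version of the value equivalence loss of [9, 16]:

$$\mathcal L_t=\big\|\mathcal T^H_{\pi_t}\hat V_t-\hat{\mathcal T}^H_{\pi_t}\hat V_t\big\|_\infty+\gamma^H\big\|\hat V_t-V^{\pi_t}\big\|_\infty .$$

To form $g_t$, draw one state $s\sim d_\zeta^{\pi_t}$ from the environment. For each action, run one $H$-step model rollout from $s$ with terminal value $\hat V_t$. Put these returns, divided by $1-\gamma$, in row $s$, and put zeros elsewhere.

**Proposition 1.** *Suppose Assumption 1 holds, and let $\mathfrak R=\sum_{t\le T}\mathbb E\mathcal L_t$. The left side of (3) is*

$$\tilde O\big(T^{-4/9}+\mathfrak R/T\big)\ \text{ for }\eta=T^{-5/9}/L,\qquad \tilde O\big((p_*T)^{-1/2}+\mathfrak R/T\big)\ \text{ for }\eta=T^{-1/2}/L.$$

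*The hidden constants depend only on $|\mathcal S|,|\mathcal A|,\gamma$ and $C$.*

*Proof.* See Section 4.4. □

Any learner with $\mathfrak R=O(\sqrt T)$, the order targeted in [16], therefore attains both rates without growing batches. For the first rate, $\mathfrak R=O(T^{5/9})$ is enough. By Theorem 2, bias and variance bounds alone cannot give a $T^{-1/2}$ rate that is uniform in $p_*$, even when the bias is zero.

## 4 Proofs

### 4.1 Proof of Lemma 1

We first rewrite the gap as a nonnegative cost. Let $P$ be the transition kernel and $c(s,a)=V^*(s)-Q^*(s,a)\ge0$. A *sub-policy* is a nonnegative array $x$ whose rows $x_s$ sum to at most 1. Define

$$P_x(s,s')=\sum_ax_{s,a}P(s'|s,a),\qquad c_x(s)=\sum_ax_{s,a}c(s,a),\qquad G_x=\sum_{j\ge0}(\gamma P_x)^j,$$

$$d_x^\top=\zeta^\top G_x,\qquad e_x=G_xc_x,\qquad q_x=c+\gamma Pe_x,\qquad f(x)=\zeta^\top e_x.$$

All of these are power series in $x$ with nonnegative coefficients, convergent in a neighborhood of the sub-policies. Write $q_x(s)$ for row $s$ of $q_x$. Subtracting the equations $e_x(s)=\langle x_s,q_x(s)\rangle$ for two sub-policies gives the performance difference identity [10]

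$$e_x-e_y=G_xh,\qquad h(s)=\langle x_s-y_s,q_y(s)\rangle.\tag{4}$$

In particular, $\partial_{s,a}f(x)=d_x(s)q_x(s,a)$.

For a policy $x$, we have $d_x=d^x_\zeta/(1-\gamma)$, $e_x=V^*-V^x$ and $q_x(s,a)=V^*(s)-Q^x(s,a)\le1/(1-\gamma)$. Hence $f(x)=J(\pi^*)-J(x)$. Moreover, $\nabla f(x)$ and $-\nabla J(x)$ have the same inner product with any difference of policies. We abbreviate $d_*=d_{\pi^*}$ and $P_*=P_{\pi^*}$.

Two lemmas prepare the construction.

**Lemma 2.** *Let $x,y\in\Pi$.*

*(a) $d_x^\top G_x\le Md_x^\top$, $\;G_xe_x\le Me_x$, and $d_x^\top e_x\le Mf(x)$.*

*(b) $\nabla^2f(x)\,x\le2M\nabla f(x)$.*

*(c) Both $\|e_x-e_y\|_\infty$ and $\|d_x-d_y\|_1$ are at most $M^2\|x-y\|/2$. Also, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.*

*(d) Let $i=(s,a)$ and $0<\tau\le\min\{y_i,1/2\}$. Obtain $y'\in\Pi$ by subtracting $\tau$ from $y_i$ and dividing row $s$ by $1-\tau$. Then $\|y'-y\|\le2\tau$ and*

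$$f(y')\le(1+M\tau)f(y)-\tau\,\partial_if(y)/M.$$

*Proof.* (a) Write $G=G_x$. Let $\chi(s,s')=\mathbb E_s[\gamma^{T_{s'}}]$, where $T_{s'}\ge0$ is the time of the first visit to $s'$. The strong Markov property gives $G(s,s')=\chi(s,s')G(s',s')$ and $G(s,s'')\ge\chi(s,s')G(s',s'')$. Therefore

$$G(s,s')G(s',s'')\le G(s,s'')/(1-\gamma).$$

Summing over $s'$ gives $G^2\le MG$, which implies all three claims.

(b) At $\tau=1$, the derivative of $G_{\tau x}$ in $\tau$ is $G^2-G$, and that of $e_{\tau x}$ is $Ge_x$. By (a), the derivatives of $d_{\tau x}$ and $q_{\tau x}$ are at most $Md_x$ and $Mq_x$. Apply the product rule to $\partial_{s,a}f(\tau x)$.

(c) Identity (4) and $d_x^\top-d_y^\top=\gamma d_x^\top(P_x-P_y)G_y$ bound both norms by $\sqrt{|\mathcal A|}\,\|x-y\|/(1-\gamma)^2$. By (4), the Taylor remainder equals $\sum_s(d_y-d_x)(s)\langle y_s-x_s,q_x(s)\rangle$. This is at most $|\mathcal A|\|x-y\|^2/(1-\gamma)^3$.

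(d) We have $\|y'-y\|_1=2\tau(1-y_i)/(1-\tau)\le2\tau$. By (4),

$$f(y')-f(y)=d_{y'}(s)\frac{\tau}{1-\tau}\big(e_y(s)-q_y(s,a)\big).$$

The number $\chi=\mathbb E_\zeta[\gamma^{T_s}]$ is the same under $y$ and $y'$. Both $d_y(s)$ and $d_{y'}(s)$ lie in $[\chi,\chi/(1-\gamma)]$, and $\chi e_y(s)\le f(y)$. So the difference is at most $2\tau f(y)/(1-\gamma)-(1-\gamma)\tau\,\partial_if(y)$. □

The next lemma is an approximate convexity inequality. It allows $x$ to put mass outside the support of $y$.

**Lemma 3.** *Let $x,y\in\Pi$ satisfy $x\ge(1-\theta)y$, where $0\le\theta\le1/2$. Let $m=\min\{x,y\}$ entrywise, and put*

$$U=\langle\nabla f(x),x-m\rangle\ge0,\qquad N=\langle\nabla f(m),y-m\rangle\ge0.$$

*Then*

$$U-N\ge f(x)-f(y),\qquad \langle\nabla f(x),x-y\rangle\ge(1-4M\theta)U-N,\tag{5}$$

$$e_m\ge(1-M\theta)e_y,\qquad d_x^\top(e_x-e_m)\le MU.\tag{6}$$

*Proof.* The function $f$ and its partial derivatives have nonnegative coefficients. They are thus nondecreasing and convex along the segments from $m$ to $x$ and from $m$ to $y$. This gives $f(x)-f(m)\le U$ and $f(y)-f(m)\ge N$, which prove the first claim. It also gives

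$$0\le\nabla f(x)-\nabla f(m)\le\nabla^2f(x)(x-m).$$

Since $0\le y-m\le\theta y\le2\theta x$, Lemma 2(b) yields

$$\langle\nabla f(x)-\nabla f(m),y-m\rangle\le2\theta\langle\nabla^2f(x)x,x-m\rangle\le4M\theta U.$$

This proves the second claim. Finally, (4) and Lemma 2(a) give $e_y-e_m\le\theta G_ye_y\le M\theta e_y$ and

$$d_x^\top(e_x-e_m)\le M\sum_sd_x(s)\langle x_s-m_s,q_m(s)\rangle\le MU.\qquad\square$$

*Proof of Lemma 1.*

**Step 1: the potential.** Set

$$\sigma=M^{-2},\quad\theta=M^{-7},\quad R=M^{21},\quad\ell=\log(M/\epsilon),\quad F=f+\epsilon,\quad\phi(r)=\min\{r^2/\delta,\,r\}.$$

The ratio $\phi(r)/r$ is nondecreasing, $\phi(ar)\le a^2\phi(r)$ for $a\ge1$, and $\phi(r)$ is concave as a function of $r^2$. For $1\le k\le n$, put

$$K_k=\ell R^k,\qquad\beta_k=\sigma\delta/K_k,\qquad\Gamma_k=K_k\phi(\beta_k)=\sigma\beta_k.$$

For $y\in\Pi$, let $\alpha_y(s)=\langle y_s-\pi^*_s,q_y(s)\rangle$. By (4), $f(y)=\sum_sd_*(s)\alpha_y(s)$. Call $s$ *useful for $y$* if

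$$f(y)\ge\epsilon\qquad\text{and}\qquad d_*(s)\alpha_y(s)\ge f(y)/|\mathcal S|.$$

A useful state exists whenever $f(y)\ge\epsilon$.

For each $k$ and each $y\in\Pi$ with at most $k$ nonzero entries, define the *plain* function

$$x\mapsto\log F(y)-\Gamma_k/2+K_k\phi(\|x-y\|).$$

For each state $s$ that is useful for $y$, also define the *shifted* function

$$x\mapsto\log F(y)-20\Gamma_k+2K_k\phi(\|x-z\|).$$

Here $z\in\Pi$ agrees with $y$ except that $z_s=y_s+\beta_k(\pi^*_s-y_s)$, so $\|z-y\|\le2\beta_k$.

Let $\Phi$ be the minimum of all plain and shifted functions. It is attained because the index sets are compact. It is continuous because the functions are uniformly Lipschitz. Taking $y=x$ and $k=n$ for the middle inequality, we have

$$\log\epsilon-1\le\Phi(x)\le\log F(x)\le\log M.\tag{7}$$

This gives the required bound on $\max\Phi-\min\Phi$.

**Step 2: the minimizing function.** Fix $x$ with $d_*\le Cd_x$, and choose a function attaining $\Phi(x)$. Drop its index $k$ from $K,\beta,\Gamma$, and put $r=\|x-y\|$. If the function is plain, put $z=y$.

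If it is plain and $r\le\beta$, then $f(y)<\epsilon$. Otherwise a shifted function with the same $(y,k)$ would have the smaller value of at most $\log F(y)-20\Gamma+18\Gamma$.

If it is shifted, then $r'=\|x-z\|<10\beta$, and so $r\le12\beta\le\delta$. Indeed, $r'\ge10\beta$ would give $r\le1.2r'$. Comparison with the plain function would then give

$$20\Gamma\ge2K\phi(r')-K\phi(r)\ge0.56K\phi(r')\ge56\Gamma.$$

For a shifted function, set $\rho=4K/\delta$. For a plain function, set $\rho=2K/\delta$ if $r\le\delta$, and $\rho=K/r$ otherwise. Concavity of $\phi$ in the squared distance gives (1). The bounds $\rho\le4\bar K/\delta$ and $\rho\|x-z\|\le4\bar K$ are immediate. It remains to prove (2), which reads

$$\rho\langle\nabla f(x),x-z\rangle\ge\sigma^2(f(x)-25\epsilon)/6.\tag{8}$$

Put $\bar r=\max\{r,\beta\}$ and $W=K\phi(\bar r)$. Then $W\ge\Gamma$ and $W\ge\sigma\bar r$. In the shifted case, $W\le144\Gamma$. In both cases,

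$$\Phi(x)\ge\log F(y)+W-200\Gamma.\tag{9}$$

**Step 3: nonzero entries of $y$ are at least $\bar r/\theta$.** By (7) and (9), $W\le2\ell$. Hence $\min\{\bar r^2,\bar r\}\le\phi(\bar r)\le2/R$, and so $\bar r\le\theta/2$.

Suppose that $0<y_i<\bar r/\theta$. Apply Lemma 2(d) with $\tau=y_i$. The resulting policy $y'$ has at most $k-1$ nonzero entries, and $\|x-y'\|\le3\bar r/\theta$. Its plain function at level $k-1$ gives

$$\Phi(x)\le\log F(y)+\frac{M\bar r}{\theta}-\frac{R\Gamma}2+\frac{9W}{R\theta^2}.$$

With (9), this implies $W/2+R\Gamma/4\le M^8\bar r$.

If $\bar r\ge\delta$, this is impossible because $W\ge R\bar r$. If $\bar r<\delta$, then $W\Gamma=\sigma^2\bar r^2$, and the arithmetic-geometric mean inequality gives

$$W/2+R\Gamma/4\ge\sqrt{R/2}\,\sigma\bar r>M^8\bar r.$$

This is again impossible. Thus every nonzero $y_i$ is at least $\bar r/\theta$. It follows that $x\ge(1-\theta)y$, and Lemma 3 applies.

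**Step 4: a bound on $N$.** For each nonzero $y_i$, apply Lemma 2(d) with $\tau=\bar r$. The resulting plain function at level $k$ gives

$$\Phi(x)\le\log F(y)+M\bar r-\frac{\bar r\,\partial_if(y)}{MF(y)}+9W.$$

By (9), $\bar r\,\partial_if(y)\le MF(y)(M\bar r+208W)\le2M^4WF(y)$. Now $\nabla f(m)\le\nabla f(y)$, and $y-m$ is supported on the support of $y$ with entries at most $\bar r$. Summing over at most $n$ entries yields

$$N\le M^5WF(y).\tag{10}$$

Write $D=\langle\nabla f(x),x-y\rangle$ and $\lambda=4M\theta\le1/4$. By (5), $D\ge(1-\lambda)(U-N)-\lambda N$. Hence

$$D\ge(1-\lambda)\big(F(x)-F(y)\big)-WF(y)/8.\tag{11}$$

**Step 5: plain minimizers.** Suppose first that $r>\beta$. By (7), $\log F(x)\ge\log F(y)+W/2$. In particular, $F(x)-F(y)\ge WF(y)/2$. Then (11) gives

$$D\ge\frac{F(x)-F(y)}2\ge\frac{1-e^{-W/2}}2F(x)\ge\frac{\min\{W,1\}}6F(x).$$

Since $\rho\ge1$ and $\rho W\ge(W/r)^2\ge\sigma^2$, inequality (8) follows.

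Suppose next that $r\le\beta$. Then $W=\Gamma$, $f(y)<\epsilon$, $\rho\ge2$ and $\rho\Gamma=2\sigma^2$. By (7), $F(x)-F(y)\ge-\Gamma F(y)/2$. So (11) gives $D\ge\frac12(F(x)-F(y))_+-\Gamma F(y)$. Therefore

$$\rho D\ge(f(x)-\epsilon)_+-4\sigma^2\epsilon,$$

which implies (8).

**Step 6: shifted minimizers.** Let $s$ be the useful state. Put $p=d_*(s)\ge p_*$ and $\tilde\alpha=\langle y_s-\pi^*_s,q_x(s)\rangle$. Since $\rho\beta=4\sigma$,

$$\rho\langle\nabla f(x),x-z\rangle=4\sigma B,\qquad B=D/\beta+d_x(s)\tilde\alpha.$$

It suffices to show that $B\ge\sigma f(x)$.

Usefulness and (6) give

$$F(y)\le2f(y),\qquad p\,e_y(s)\ge p\,\alpha_y(s)\ge f(y)/|\mathcal S|,\qquad e_x\ge e_m\ge e_y/2.\tag{12}$$

Because $f(\pi^*)=0$ and $p>0$, we have $c_{\pi^*}(s)=0$. Consequently,

$$\alpha_y(s)=e_y(s)-\gamma(P_*e_y)(s),\qquad\tilde\alpha\ge e_m(s)-\gamma(P_*e_x)(s).\tag{13}$$

The identity $d_*^\top=\zeta^\top+\gamma d_*^\top P_*$ and the mismatch bound give, for every vector $h\ge0$,

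$$p\,h(s)\le Cd_x^\top h,\qquad p\gamma(P_*h)(s)\le Cd_x^\top h.\tag{14}$$

*Case 1: $U\le f(y)/M^2$.* By (5), $f(x)\le2f(y)$. Then (12), (14) and Lemma 2(a) give $p\,e_y(s)\le4CMf(y)$. Combining (6), (13), (14) and $e_x-e_y\le e_x-e_m$, we get

$$p\tilde\alpha\ge p\,\alpha_y(s)-M\theta\,p\,e_y(s)-CMU\ge\Big(\frac1{|\mathcal S|}-\frac{4C}{M^5}-\frac CM\Big)f(y)\ge\frac{f(y)}{2|\mathcal S|}.$$

Since $d_x(s)\ge p/C$, this gives $d_x(s)\tilde\alpha\ge2f(y)/M$.

By (7), $F(x)-F(y)\ge-20\Gamma F(y)$. Thus (11) gives $D\ge-38\Gamma F(y)\ge-76\sigma\beta f(y)$. We conclude that $B\ge f(y)/M\ge\sigma f(x)$.

*Case 2: $U>f(y)/M^2$.* By (5), $f(x)\le2M^2U$. By (10), $N\le288M^5\beta U\le U/4$. So (5) gives $D\ge U/2$, and

$$D/\beta\ge\frac{Rf(x)}{4\delta}.\tag{15}$$

We claim that $d_x(s)\tilde\alpha\ge-2M^4f(x)/\delta$. This is the step that determines the choice of $\delta$.

If $p<\delta^2$, then $p_*<\delta^2$, so $\delta^4=\epsilon$. Lemma 2(c) and $\alpha_y(s)\ge0$ give $\tilde\alpha\ge-M^2r\ge-M^2\delta$. By Lemma 2(a) and (12),

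$$d_x(s)\le\frac{Mf(x)}{e_x(s)}\le\frac{2M|\mathcal S|\,p\,f(x)}{\epsilon}\le\frac{M^2f(x)}{\delta^2}.$$

The claim follows.

If $p\ge\delta^2$, then (13), (14) and Lemma 2(a) give $\tilde\alpha\ge-M^2f(x)/p$. Also, $d_y(s)\le Mf(y)/e_y(s)\le M^2p$ by (12). Lemma 2(c) then gives $d_x(s)\le M^2(p+\delta)$. Hence

$$d_x(s)\tilde\alpha\ge-M^4(1+\delta/p)f(x)\ge-2M^4f(x)/\delta.$$

The claim and (15) give $B\ge f(x)$. This proves (8) in all cases. □

### 4.2 Proof of Theorem 1

*Proof.* Fix $\epsilon\in[1/T,1]$ and take $\Phi$ from Lemma 1. Write $f_t=f(\pi_t)$, $\Delta_t=\pi_{t+1}-\pi_t$ and $I_t=\eta\langle g_t,\Delta_t\rangle$. The optimality condition for the projection gives $I_t\ge\|\Delta_t\|^2$ and, for all $z\in\Pi$,

$$\|\pi_{t+1}-z\|^2\le\|\pi_t-z\|^2+2\eta\langle g_t,\pi_t-z\rangle+2I_t.$$

Condition on the history and apply Lemma 1 at $x=\pi_t$. Since $I_t\ge0$,

$$\mathbb E_t\Phi(\pi_{t+1})\le\Phi(\pi_t)-\frac{\eta(f_t-25\epsilon)}{6M^4}+4\bar K\eta b_t+\frac{4\bar K}\delta\mathbb E_tI_t.\tag{16}$$

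Lemma 2(c), $\eta L\le1$ and Young's inequality give

$$I_t\le\eta(f_t-f_{t+1})+\tfrac34\|\Delta_t\|^2+\eta^2\|g_t-\nabla J(\pi_t)\|^2.$$

Therefore $\mathbb EI_t\le4\eta\,\mathbb E[f_t-f_{t+1}]+4\eta^2\,\mathbb E[b_t^2+v_t]$.

Let $\Sigma_j=\sum_{t=j}^T\mathbb Ef_t$, $\kappa=96M^4\bar K$ and $\mu=\kappa/\delta\ge1$. Summing (16) from $j$ to $T$ gives

$$\Sigma_j\le a+\mu\,\mathbb Ef_j,\qquad a=25T\epsilon+\kappa\Big(\frac1\eta+T\bar b+\frac{T\eta\bar w}\delta\Big).$$

Since $\mathbb Ef_j=\Sigma_j-\Sigma_{j+1}$, we obtain $\Sigma_{j+1}-a\le(1-1/\mu)(\Sigma_j-a)$. Also $\Sigma_1-a\le\mu M$. Thus

$$\Sigma_{\lfloor T/2\rfloor+1}\le a+\mu Me^{-\lfloor T/2\rfloor/\mu}\le a+3M\mu^2/T.$$

From $\epsilon\ge1/T$, we have $\delta\ge T^{-1/4}$ and $\kappa\le M^{21n+6}\log(eT)$. Using $\log(eT)\le2\sqrt T$, we get $3M\mu^2/T\le M^{42n+14}\log(eT)$. As $\eta\le1$, the left side of (3) is at most

$$50\epsilon+M^{42n+15}\log(eT)\Big(\frac1{\eta T}+\bar b+\frac{\eta\bar w}\delta\Big).$$

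Taking $\epsilon=1/T$ and using $\delta\ge\sqrt{p_*}$ proves the bound with $\eta\bar w/\sqrt{p_*}$.

If $\eta\bar w\le1$, take instead $\epsilon=\max\{1/T,(\eta\bar w)^{4/5}\}$. Then $\eta\bar w/\delta\le(\eta\bar w)^{4/5}$, which proves the other bound. If $\eta\bar w>1$, that bound follows from $f_t\le M$. □

### 4.3 Proof of Theorem 2

*Proof.* **The MDP.** Let $p=u^2$ and $\gamma=1/2$. The states are $1,2,3,\bot$, the actions are $0,1$, and $\zeta=(1/2,\,p,\,p,\,1/2-2p)$. Action 1 moves from state 1 to state 2, and from state 2 to state 3. Every other transition goes to $\bot$. The reward is $1-p$ for action 0 at state 2, it is $0$ for action 1 at state 3, and it is $1$ otherwise.

Let $x_i$ be the probability of action 1 at state $i$. The gap is

$$f=\Big(p+\frac{x_1}4\Big)\Big(p(1-x_2)+\frac{x_2x_3}2\Big)+px_3,$$

and its derivatives are

$$\partial_1f=\frac{p(1-x_2)}4+\frac{x_2x_3}8,\qquad\partial_2f=\Big(p+\frac{x_1}4\Big)\Big(\frac{x_3}2-p\Big),\qquad\partial_3f=p+\Big(p+\frac{x_1}4\Big)\frac{x_2}2.$$

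The optimum is $x=(0,1,0)$, and we start at $x=(0,0,0)$.

The unnormalized optimal occupancies of states $1,2,3$ are $1/2$, $p$ and $3p/2$, and that of $\bot$ is at most $3/2$. Under any policy, the four occupancies are at least $1/2$, $p$, $p$ and $1/2$. So the mismatch is at most 3, and $p_*=p/2$.

Add $(-\xi_i,\xi_i)$ to row $i$ of the exact gradient. With $h_t=\eta_t/2$, the projected update is

$$x_i\leftarrow\operatorname{clip}_{[0,1]}\big(x_i-h_t\,\partial_if+\eta_t\xi_i\big).$$

The choice $\xi_2=-u^4/2$ and $\xi_1=\xi_3=0$ keeps $x$ at the origin. This proves (b).

**The noise.** For (a), we use rare jumps of $x_1$ and $x_3$ that reverse the sign of $\partial_2f$ and erase the progress of $x_2$. Call step $t$ *noisy* if $x_1=x_3=0$ and $\eta_t\ge\eta_0$. All other steps use the exact gradient.

At a noisy step, put $\nu_t=2^{10}h_tu^3\log(eT)\le1/2$. Draw $Z_t=1$ with probability $\nu_t$, and $Z_t=-\nu_t/(1-\nu_t)$ otherwise. Set

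$$\xi_2=0,\qquad\xi_i=Z_t\,(u+h_t\,\partial_if)/\eta_t\quad(i=1,3).$$

At such a step, $0\le h_t\partial_if\le u$ for $i=1,3$. Since $\mathbb E_tZ_t=0$ and $\mathbb E_tZ_t^2\le2\nu_t$, the estimator is unbiased and

$$v_t\le32\nu_tu^2/\eta_t^2=2^{14}u^5\log(eT)/\eta_t\le v.$$

If $Z_t=1$, the update sets $x_1=x_3=u$. Otherwise both stay at zero.

**Excursions.** An *excursion* consists of the steps after a jump, until $x_1=x_3=0$ again. Measure the duration of a sequence of steps by $\sum h_t$. We claim that an excursion starting with $x_2\le u/256$ keeps this bound and ends with $x_2\le u/512$.

During an excursion, $x_1$ and $x_3$ do not increase. While $x_2\le u$, both $\partial_1f$ and $\partial_3f$ lie in $[p/8,2p]$. Thus $x_1,x_3\ge u/2$ at every step that starts within duration $1/(4u)$ of the jump. At these steps,

$$\partial_2f\ge\frac u8\Big(\frac u4-u^2\Big)\ge\frac{u^2}{64}.$$

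They therefore bring $x_2$ monotonically down to zero.

The whole excursion has duration at most $8u/p+1\le9/u$. Throughout it, $-\partial_2f\le p(p+u/4)\le u^3/2$. Hence $x_2$ grows back to at most $5u^2\le u/512$. In particular, the condition $x_2\le u$ is maintained at every step, and the claim follows.

**Waiting times.** Whenever $x_1=x_3=0$, a step increases $x_2$ by at most $h_tu^4$. Call a maximal run of noisy steps *long* if its duration exceeds $2^{-9}u^{-3}$.

A long run begins with consecutive outcomes $Z_t\ne1$ of total duration at least $2^{-10}u^{-3}$. For a given starting time, this has probability at most $\exp(-\sum\nu_t)\le1/(eT)$. By a union bound, no run is long with probability at least $1-1/e$.

On this event, each run increases $x_2$ by at most $u/512$. By induction, $x_2\le u/256$ during all noisy runs and all excursions. Since the step sizes are nonincreasing, any remaining steps form a final stretch with $\eta_t<\eta_0$ and $x_1=x_3=0$. They add at most

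$$u^4\sum_{t:\eta_t<\eta_0}h_t\le1/4.$$

So $x_2\le1/2$ throughout, and every iterate has $f\ge p^2(1-x_2)\ge u^4/2$. □

### 4.4 Proof of Proposition 1

*Proof.* Put $\hat Q_t=\hat{\mathcal T}^H_{\pi_t}\hat V_t$. Since $Q^{\pi_t}=\mathcal T^H_{\pi_t}V^{\pi_t}$, the triangle inequality gives $\|\hat Q_t-Q^{\pi_t}\|_\infty\le\mathcal L_t$. The estimator satisfies $\mathbb E_t[g_t]_{s,a}=d_\zeta^{\pi_t}(s)\hat Q_t(s,a)/(1-\gamma)$. Hence

$$b_t\le\sqrt{|\mathcal A|}\,\mathcal L_t/(1-\gamma).$$

Both $g_t$ and $\nabla J(\pi_t)$ have norm at most $\sqrt{|\mathcal A|}/(1-\gamma)^2$, so $\bar w\le4|\mathcal A|/(1-\gamma)^4$. Substitute these bounds and the two step sizes into (3). □
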